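# A converse to the multifactor mutual fund theorem for smooth risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the trade-off between expected return and a convex measure of risk when all assets are risky and short selling is allowed. We ask when $k\ge 2$ funds generate the efficient frontier, at all wealth levels, in every market formed from a given space of returns. This is known to happen if the risk is a function of one positive definite quadratic form and $k-2$ linear factor exposures. We prove the converse for risk measures that are real analytic away from the origin, on spaces of finite or infinite dimension at least $6k-5$. No law invariance, symmetry or homogeneity is assumed. For measures that are $C^\infty$ with positive definite Hessian away from the origin, in finite dimension at least $6k-5$, we show that $k$ funds suffice exactly when a local form of this structure holds along a dense family of efficient sets. An example shows that the structure need not then be global.

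**Keywords:** mutual fund theorem · deviation measure · bi-criteria optimization · factor model · body of revolution

## 1 Introduction

A mutual fund theorem allows a large market to be replaced by a few portfolios at no loss to investors. In the model of Markowitz [1], two funds generate all efficient portfolios, however many assets there are (Merton [2]). When a riskless asset is available, this remains true for the general deviation measures of Rockafellar et al. [3,4], by positive homogeneity.

Without a riskless asset the situation is different. Meng et al. [5] solved the minimax model of Cai et al. [6] with short selling, and extended the Two-fund Theorem by generating the efficient set from finitely many portfolios. Their dimension formula [5, Theorem 3.3] shows, however, that the number of funds can grow linearly with the number of assets. This raises the question studied here: *which risk measures need only $k$ funds, whatever the market?*

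One family is classical. If an investor cares about variance and $m$ linear factor exposures, then $m+2$ funds suffice. This is the multifactor separation of Merton [7] and Fama [8]; Armstrong [9] explains results of this kind by symmetry. The classical converse theorems concern other settings. Cass and Stiglitz [10] and Dybvig and Liu [11] characterize separating expected utilities, and Ross [12] characterizes separating distributions. Explicit classes of separating distributions are given by Simaan [13] and Framstad [14].

For $k=2$ and homogeneous risk, our question is a variant of the Blaschke–Kakutani characterization of ellipsoids, which needs no smoothness; see [15] and the local version of Ivanov et al. [16]. We know of no corresponding characterization for any $k\ge3$.

We prove that, for analytic risk measures on a space of dimension at least $6k-5$, the Merton–Fama mechanism is the only one. A $k$-fund theorem holds if and only if the risk is a function of one positive definite quadratic form and $k-2$ linear forms (Theorem 3.2). Neither the quadratic form nor the factors are given in advance. Both are recovered from the efficient portfolios. In finite dimension we also obtain a necessary and sufficient condition for $C^\infty$ measures with positive definite Hessian (Theorem 3.1). Its necessity part applies to an arbitrary risk function on the region where it has this regularity.

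The proof first shows that, in a market using a locally maximal number of funds, the rescaled gradient of the risk is linear on the efficient set. We then vary the market and show that these linear relations fit into a single one. The guide for this step is the classical fact that a general hyperplane section of an irreducible nondegenerate projective variety is nondegenerate, although we do not use that fact.

Section 2 describes the model. Section 3 derives the factor structure. Section 4 treats examples, including the minimax rule, and Section 5 concludes.

We write $\langle\cdot,\cdot\rangle$, $|\cdot|$ and $e_j$ for the standard inner product, norm and unit vectors. *Smooth* means $C^\infty$. The *rank* of a family of vectors is the dimension of its span. Besides the implicit function and constant rank theorems, we use two standard facts. A bounded algebraic subset of $\mathbb C^p$ is finite. A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one (an Auerbach basis).

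## 2 The portfolio optimization model

Let $\mathcal X$ be a linear space of random variables with mean zero, regarded as centered returns.

**Definition 2.1.** *A risk function is a convex function $f:\mathcal X\to[0,\infty)$ with $f(0)=0$ and $f(x)>0$ for $x\neq0$.*

Finite deviation measures are the positively homogeneous risk functions. The minimax criterion of [5] is a risk function on the span of the centered asset returns, provided these are linearly independent. Every risk function has compact sublevel sets on finite-dimensional subspaces.

Consider assets $R_1,\dots,R_p$ whose centered returns are linearly independent elements of $\mathcal X$ and whose means are not all equal. We identify a portfolio with its centered return. The portfolios then form a finite-dimensional subspace $M\subset\mathcal X$, on which the cost $c$ and the expected return $\pi$ are linearly independent linear functionals. We call $(M,c,\pi)$ a *market*. Every such triple arises from assets: take a basis $X_j$ of $M$ with $c(X_j)=1$, and put $R_j=X_j+\pi(X_j)$.

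An investor with wealth $c_0>0$ solves

$$\text{minimize }\ (f(x),-\pi(x))\qquad\text{subject to }\ x\in M,\ c(x)=c_0. \tag{1}$$

A portfolio is *efficient* if it is Pareto optimal in (1) for some $c_0>0$. For homogeneous $f$, wealth only rescales the solutions. The risk functions $f$ and $f^2$ have the same efficient portfolios.

**Definition 2.2.** *A risk function has the $k$-fund property if every market has a subspace $F\subset M$ of dimension at most $k$ such that each efficient portfolio has the same cost, expected return and risk as some element of $F$.*

**Definition 2.3.** *A risk function is an $m$-factor function if*

$$f(x)=\Phi\big(\|x\|,\ell_1(x),\dots,\ell_m(x)\big)\qquad\forall x\in\mathcal X$$

*for some inner product norm $\|\cdot\|$, some linear functionals $\ell_i$ (possibly zero) and some function $\Phi$.*

In finite dimension, this means that $f$ is invariant under the orthogonal group of a subspace $N$ of codimension at most $m$, for some inner product, with the group fixing the orthogonal complement of $N$. The sublevel sets are then bodies of revolution.

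The following is the separation theorem of [7,8] in our notation.

**Proposition 2.1.** *An $m$-factor function has the $(m+2)$-fund property.*

*Proof.* Let $K$ be the common kernel of $c,\pi,\ell_1,\dots,\ell_m$ in $M$, and let $F$ be its orthogonal complement in $M$. Then $\dim F\le m+2$. If $x=u+v$ with $u\in F$ and $v\in K$, then $f(u-v)=f(u+v)$, so $f(u)\le f(x)$ by convexity. The portfolios $u$ and $x$ have the same cost and expected return. □

## 3 Derivation of the Factor Structure from Efficient Portfolios

Until Theorem 3.2, we assume that

$$\mathcal X=\mathbb R^n,\qquad k\ge2,\qquad n\ge 6k-5 .$$

Let $\mathcal O$ be the set of points near which $f$ is smooth with positive definite Hessian $H$. If the risk is a deviation measure $\mathcal D$, one should take $f=\mathcal D^2$.

We describe a market by an injective $n\times p$ matrix $B$, where the portfolio $B\xi$ has cost $\xi_1$ and expected return $\xi_2$. Put

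$$W:=\{\xi\in\mathbb R^p\mid \xi_1=\xi_2=0\}.$$

A target $t\in(0,\infty)\times\mathbb R$ is *regular* if there is a $\xi$ such that

$$(\xi_1,\xi_2)=t,\quad x:=B\xi\in\mathcal O,\quad y:=\nabla f(x)\perp BW,\quad \langle y,Be_2\rangle>0. \tag{2}$$

The last two conditions say that $y$ restricts on $M$ to $\alpha c+\beta\pi$ with $\beta>0$. We have $f(x')>f(x)+\langle y,x'-x\rangle$ for $x'\ne x$. Hence $x$ is efficient, and it is the unique minimizer of risk at the target $t$.

By the implicit function theorem, regularity is an open condition on $(t,B)$, and the solutions $\xi(t;B)$, $x(t;B)$, $y(t;B)$ are smooth. We often omit the arguments, and write $H_t:=H(x(t))$. The symbol $\delta$ denotes differentiation with respect to $B$ in a direction $\Xi$, with $t$ fixed. Thus

$$\delta\xi\in W,\qquad \delta x=\Xi\xi+B\,\delta\xi .$$

A *patch* is a map $t\mapsto x(t;B)$ on $\bar J$, where $J$ is a nonempty bounded connected open set and $\bar J$ consists of regular targets. Its rank is that of $x(\bar J)$, and its *gradient rank* is that of $y(\bar J)$.

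Every nonzero $x\in\mathcal O$ lies on a patch. Indeed, take $B=(x,v)$ with $v$ independent of $x$ and $\langle\nabla f(x),v\rangle>0$, and take targets near $(1,0)$.

An *$m$-factor chart* is an open set $U\subset\mathcal O$, together with a symmetric matrix $Q$ and a subspace $N$ of codimension at most $m$, such that near each point of $U$ the function $f$ is a smooth function of $\langle x,Qx\rangle$ and $x \bmod N$. Here $Q$ need not be definite.

We begin with three lemmas.

**Lemma 3.1.** *In a $(k-2)$-factor chart, the quadratic form of $Q$ is not identically zero on $N$. Every patch contained in the chart has rank at most $k$.*

*Proof.* Write locally $f=\Phi(\langle x,Qx\rangle,x\bmod N)$ and $\lambda:=2\partial_1\Phi$. Then $\nabla f(x)-\lambda Qx\perp N$, and

$$\langle H(x)z,z\rangle=\lambda\langle Qz,z\rangle\qquad\text{for } z\in N,\ z\perp Qx .$$

As $\dim N\ge2$, there is a nonzero such $z$. This gives the first assertion and $\lambda\neq0$.

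Put $K:=N\cap BW$. By (2), $Qx(t)\perp K$ along the patch, and the displayed identity shows that $Q$ is definite on $K$. The patch therefore lies in the subspace $\{x\in M\mid Qx\perp K\}$, whose dimension is $p-\dim K\le k$. □

**Lemma 3.2.** **(a)** *Let $S$ be a compact set of regular targets spanning $\mathbb R^2$. Suppose that $x(S)$ has rank $j$, that $y(S)$ has rank $j'>j$, and that $j+j'\le n$. Then there are markets in which all targets in $S$ are regular, and whose solutions on $S$ have rank $j+1$ and are arbitrarily close to $x(\cdot)$, uniformly on $S$.*

**(b)** *If $f$ has the $k$-fund property, then every patch has rank and gradient rank at most $k$.*

*Proof.* (a) Restrict the market to $M:=\operatorname{span}x(S)$. This preserves (2). Choose $t^1,\dots,t^j\in S$ such that the $x(t^i)$ form a basis of $M$. As $j'>j$, there are $t^*\in S$ and a vector $z_1$ orthogonal to every $y(t^i)$ but not to $y(t^*)$.

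The space $y(S)^\perp$ has dimension at least $j$. It differs from $M$, because $\langle y,x\rangle\ge f(x)>0$. So it contains some $z_0\notin M$.

Add to the market the portfolio $z_0+\varepsilon z_1$, with zero cost and zero expected return. For $\varepsilon=0$ the solutions on $S$ are unchanged, so for small $\varepsilon\ne0$ they are regular and uniformly close to the old ones. At each $t^i$ they are still unchanged, by (2). At $t^*$ the old solution is no longer optimal, so the new one lies outside $M$. The rank is thus $j+1$.

(b) By uniqueness, the solutions at regular targets lie in the fund space $F$, which bounds the rank. Suppose that $k+1$ targets of a patch have independent gradients. After a small perturbation, these targets form a set $S$ spanning $\mathbb R^2$. Since $n\ge2k+1$, we can apply (a) repeatedly, with perturbations small enough to keep the gradients independent, until $x(S)$ has rank $k+1$. This is a contradiction. □

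**Lemma 3.3.** *Let $T\subset(0,\infty)\times\mathbb R$ be nonempty, open and connected. Let $\xi:T\to\mathbb R^p$ be continuous with $(\xi_1,\xi_2)=t$, and let $\mathcal F$ be the span of its coordinate functions.*

**(a)** *If $\psi:T\to\mathbb R$ is continuous and $\psi\mathcal F\subset\mathcal F$, then $\psi$ is constant.*

**(b)** *If $w_t\in W$ and $w_t+\psi(t)\xi(t)$ is constant, then $\psi=0$.*

**(c)** *If $v:T\to\mathbb R^p$ is continuous and $\langle\ell,\xi\rangle\langle\ell,v\rangle\in\mathcal F$ for all $\ell\in\mathbb R^p$, then $v$ is constant.*

*Proof.* (a) The functions $\psi^i\xi_1$, $i\ge0$, are linearly dependent, and $\xi_1>0$. So $\psi$ takes finitely many values.

(b) The vector $\psi(t)t$ is constant and proportional to every $t\in T$, so it is zero.

(c) By polarization, $\xi v^{\mathsf T}+v\xi^{\mathsf T}=\Theta(\xi)$ on $T$ for a linear matrix-valued map $\Theta$. Let $A$ be the set of $a\in\mathbb C^p$ for which

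$$\zeta\mapsto \zeta a^{\mathsf T}+a\zeta^{\mathsf T}-\Theta(\zeta)$$

is not injective on $\mathbb C^p$. It is defined by the vanishing of minors, so it is algebraic. The Frobenius norm of $\zeta a^{\mathsf T}+a\zeta^{\mathsf T}$ is at least $\sqrt2\,|\zeta||a|$, so $A$ is bounded and hence finite. Since $v(T)\subset A$, the map $v$ is constant. □

The first main step makes the gradient linear on the efficient sets, using a scaling that does not depend on the market.

**Proposition 3.1** (linearization). *Suppose that $f$ has the $k$-fund property. Let a patch on $\bar J$ and $\varepsilon>0$ be given. Then there are $p\in\{2,\dots,k\}$, a connected open set $T\supset\bar J$, an open ball $\mathcal B$ of injective $n\times p$ matrices with center $B_0$, an open set $U\subset\mathcal O$ and a smooth function $\lambda>0$ on $U$ with the following properties.*

**(i)** *For $B\in\mathcal B$, all targets in $T$ are regular and $\xi(T;B)$ spans $\mathbb R^p$. The patch of $B_0$ on $\bar J$ is within $\varepsilon$ of the given one.*

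**(ii)** *The set $\{x(t;B)\mid t\in T,\ B\in\mathcal B\}$ lies in $U$ and is a neighborhood of $x(T;B_0)$.*

**(iii)** *With $g:=\nabla f/\lambda$, there is an injective $n\times p$ matrix $L(B)$, smooth in $B$, such that*

$$g(x(t;B))=L(B)\,\xi(t;B)\qquad\forall t\in T,\ B\in\mathcal B. \tag{3}$$

*Proof.* **Step 1: choice of the markets.** Extend the patch to $\overline{J'}$, where $J'\supset\bar J$ is bounded, open and connected. Among all patches on $\overline{J'}$ at uniform distance less than $\varepsilon$ from it, choose one of maximal rank $p$. Then $2\le p\le k$.

Restrict its market to the span of the patch, so that it is described by an $n\times p$ matrix. All nearby matrices give patches of rank $p$ that are still at distance less than $\varepsilon$. Their gradient rank is at most $k$ by Lemma 3.2(b), and hence at most $p$ by Lemma 3.2(a) and maximality.

Let $\mathcal B'$ be the open set of those nearby matrices for which the gradient rank is largest. On $\mathcal B'$, the subspace $Z(B):=y(J';B)^\perp$ depends smoothly on $B$. It contains $BW$, and properly so, since $n-p>p-2$.

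**Step 2: one market.** Fix $B\in\mathcal B'$. Let $\mathcal F$ and $\mathcal G$ be the spans of the coordinate functions of $\xi$ and of $y$ on $J'$. Then $\dim\mathcal G\le\dim\mathcal F=p$.

For $z\in Z(B)$, let $z_t$ be the point of $z+BW$ with $H_tz_t\perp BW$, and put

$$q_t(z):=\langle H_tz_t,z_t\rangle=\min_{z'\in z+BW}\langle H_tz',z'\rangle .$$

Differentiating $y\perp BW$ in the direction $\Xi=z\ell^{\mathsf T}$ gives $H_t\,\delta x\perp BW$, because $y\perp z$. Hence

$$\delta x=\langle\ell,\xi\rangle z_t . \tag{4}$$

Extend $z$ to a smooth local section of $Z$ and differentiate $\langle y,z\rangle=0$. We get

$$\langle\ell,\xi(t)\rangle\,q_t(z)=\langle\delta y,z\rangle=-\langle y(t),\delta z\rangle .$$

Thus $q(z)\mathcal F\subset\mathcal G$. For $z\notin BW$ the function $q(z)$ is positive, so $q(z)\mathcal F=\mathcal G$ by dimension. By Lemma 3.3(a), any two such functions are proportional. There is therefore a function $\mu(t;B)>0$, determined up to a constant factor, such that $q_t(z)/\mu(t)$ is independent of $t$ for all $z\in Z(B)$. Since $\mathcal G=\mu\mathcal F$,

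$$y(t)=\mu(t)\tilde L\xi(t)\quad\text{for an injective matrix }\tilde L. \tag{5}$$

Write $A\preccurlyeq A'$ if $\langle Az,z\rangle\le\langle A'z,z\rangle$ on some subspace of codimension at most $2p-2$. On the subspace $\{z\in Z(B)\mid H_tz\perp BW\}$ we have $q_t(z)=\langle H_tz,z\rangle$, while $q_s(z)\le\langle H_sz,z\rangle$ always. Hence

$$H_t/\mu(t)\preccurlyeq H_s/\mu(s)\qquad\forall s,t\in J'. \tag{6}$$

As $n>3(2p-2)$, any three inequalities of this kind hold at a common nonzero vector.

**Step 3: a common scaling.** Fix $B_0\in\mathcal B'$. Choose a connected open $T$ with $\bar J\subset T$ and $\bar T\subset J'$ such that $\xi(T;B_0)$ spans $\mathbb R^p$. Choose $t^0\in J'$ whose slope $t_2/t_1$ exceeds that of every point of $\bar T$. Put $x^0:=x(t^0;B_0)$ and $H^0:=H(x^0)$. Normalize $\mu(t^0;B)=1$, which makes $\mu$ smooth in $(t,B)$.

Let $U$ consist of the points $x=x(t;B)$ for which $B\in\mathcal B'$, $x(t^0;B)=x^0$, and $t\in J'$ is not proportional to $t^0$. Define $\lambda(x):=\mu(t;B)$. By (6),

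$$H(x)/\lambda(x)\preccurlyeq H^0,\qquad H^0\preccurlyeq H(x)/\lambda(x). \tag{7}$$

If $\lambda$ and $\lambda'$ both satisfy (7), then $H(x)/\lambda\preccurlyeq H^0\preccurlyeq H(x)/\lambda'$ gives $\lambda\ge\lambda'$. By symmetry, $\lambda$ is well defined.

Let $(t,B)$ be as in the definition of $U$. The vectors $\xi(t^0;B)$ and $\xi(t;B)$ span a complement of $W$, and the corresponding gradients are independent by (5). For $x$ near $x(t;B)$, define $B_x$ by

$$B_x\xi(t^0;B)=x^0,\qquad B_x\xi(t;B)=x,\qquad B_xw=P_xBw\quad(w\in W),$$

where $P_x$ is the orthogonal projection onto $\{\nabla f(x^0),\nabla f(x)\}^\perp$. The matrix $B_x$ is smooth in $x$ and equals $B$ at $x(t;B)$. By (2), $x(t^0;B_x)=x^0$ and $x(t;B_x)=x$. So $U$ is open and $\lambda$ is smooth.

Now let $\mathcal B$ be a small ball about $B_0$. Then (i) holds. Property (ii) follows from the compactness of $\bar T$ and the construction of $B_x$. For $B\in\mathcal B$ and $s,t\in T$, evaluate

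$$H^0\preccurlyeq \frac{H_t}{\lambda(x(t))},\qquad \frac{H_t}{\mu(t)}\preccurlyeq\frac{H_s}{\mu(s)},\qquad \frac{H_s}{\lambda(x(s))}\preccurlyeq H^0$$

at a common nonzero vector. This gives $\lambda(x(t))/\mu(t)\le\lambda(x(s))/\mu(s)$, so the ratio is constant on $T$. Now (5) gives (3). The matrix $L$ is smooth, since it is locally determined by (3) at $p$ fixed targets. □

We keep this notation in the next two propositions. By (2) and (3),

$$L^{\mathsf T}Bw=0\qquad\forall w\in W,\ B\in\mathcal B. \tag{8}$$

**Proposition 3.2** (variation of the market). *For $B\in\mathcal B$ there are linear maps $w:\mathbb R^n\to W$ and $\eta:\mathbb R^n\to\mathbb R^n$, smooth in $B$, such that $w(Bv)=-v$ for $v\in W$, $B^{\mathsf T}\eta(z)=L^{\mathsf T}z$ for all $z$, and*

$$\langle(\delta L)\zeta,z\rangle=\langle\eta(z),\Xi\zeta\rangle+\langle L\zeta,\Xi w(z)\rangle \tag{9}$$

*for all directions $\Xi$, all $\zeta\in\mathbb R^p$ and all $z\in\mathbb R^n$.*

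*Proof.* We define the two maps at each target $t$, and then show that they do not depend on $t$. Here $\mathcal F$ is the span of the coordinate functions of $\xi$ on $T$.

**Step 1: the maps at a fixed target.** With $\nu:=\nabla\log\lambda$, the Jacobian of $g$ at $x(t)$ is

$$G_t=H_t/\lambda-g\nu^{\mathsf T}.$$

For $z\in\mathbb R^n$, define $w_t(z)\in W$, $z_t$ and $\eta_t(z)$ by

$$z_t:=z+Bw_t(z),\qquad \eta_t(z):=G_t^{\mathsf T}z_t,\qquad B^{\mathsf T}\eta_t(z)-L^{\mathsf T}z\perp W .$$

This system has a unique solution, because $g\perp BW$ and $H_t$ is positive definite. By (8), $w_t(Bv)=-v$ for $v\in W$.

If $\dot\xi$ is a partial derivative of $\xi$ in $t$, then $G_tB\dot\xi=L\dot\xi$ by (3). Hence $\langle\eta_t(z),B\dot\xi\rangle=\langle z,L\dot\xi\rangle$ by (8). The two partial derivatives and $W$ span $\mathbb R^p$, so

$$B^{\mathsf T}\eta_t(z)=L^{\mathsf T}z. \tag{10}$$

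Differentiating (3) and (8) in $B$ gives

$$G_t(\Xi\xi+B\,\delta\xi)=(\delta L)\xi+L\,\delta\xi,\qquad \langle(\delta L)\xi,Bv\rangle=-\langle L\xi,\Xi v\rangle\quad(v\in W).$$

Take the inner product of the first identity with $z_t$. The terms in $\delta\xi$ cancel by (8) and (10), and we obtain

$$\langle(\delta L)\xi(t),z\rangle=\langle\eta_t(z),\Xi\xi(t)\rangle+\langle L\xi(t),\Xi w_t(z)\rangle. \tag{11}$$

**Step 2: a constant combination.** The left side of (11) belongs to $\mathcal F$. Take $\Xi=u\ell^{\mathsf T}$ with $u\in Z=\ker L^{\mathsf T}$ and $\ell$ arbitrary. Lemma 3.3(a) shows that $\langle\eta_t(z),u\rangle$ is constant. So $\eta_t(z)=\bar\eta+Lv_t$, with $\bar\eta$ constant and $v_t$ continuous.

Now take any $\ell$, and choose $u$ with $L^{\mathsf T}u=\ell$. Then (11) gives

$$\langle\ell,\xi\rangle\langle\ell,v_t+w_t(z)\rangle\in\mathcal F .$$

By Lemma 3.3(c), $v_t+w_t(z)$ is constant. Thus

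$$\eta_t(z)=\gamma(z)-Lw_t(z) \tag{12}$$

with $\gamma(z)$ independent of $t$. It remains to show that $w_t(z)$ is constant.

**Step 3: vectors in $Z$.** Let $u\in Z$ and $z\in\mathbb R^n$. We have $\langle g,u_t\rangle=0$ and $\langle g,z_t\rangle=\langle L\xi,z\rangle$. The symmetry of $H_t$ therefore gives

$$\langle\eta_t(u),z_t\rangle=\langle\eta_t(z),u_t\rangle+\langle L\xi,z\rangle\langle\nu,u_t\rangle .$$

By (10) and (12),

$$\langle\eta_t(u),z_t\rangle=\langle\gamma(u),z\rangle-\langle Lw_t(u),z\rangle,\qquad \langle\eta_t(z),u_t\rangle=\langle\gamma(z),u\rangle+\langle Lw_t(u),z\rangle .$$

Since $z$ is arbitrary and $L$ is injective, $2w_t(u)+\langle\nu,u_t\rangle\xi(t)$ is constant. By Lemma 3.3(b), $\langle\nu,u_t\rangle=0$ and $w_t(u)$ is constant. Consequently $u_t$ and $G_tu_t=H_tu_t/\lambda=\eta_t(u)$ are independent of $t$.

Apply this to a smooth local section of $Z$ lying outside $BW$. We get smooth fields $u(B)\ne0$ and $h(B)$ such that

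$$G_tu=H_tu/\lambda=h\quad\forall t\in T,\qquad L^{\mathsf T}u=0,\qquad B^{\mathsf T}h=0. \tag{13}$$

In particular, $\kappa:=\langle h,u\rangle>0$.

**Step 4: arbitrary vectors.** We differentiate (13) in the direction $\Xi=u\ell^{\mathsf T}$. By (4), $\delta x=\langle\ell,\xi\rangle u$. So $\delta\xi=0$, and (3) gives $\delta L=h\ell^{\mathsf T}$. Put $a_\ell:=\delta u$ and $b_\ell:=\delta h$. These vectors are linear in $\ell$ and independent of $t$, and (13) yields

$$L^{\mathsf T}a_\ell=B^{\mathsf T}b_\ell=-\kappa\ell,\qquad G_ta_\ell=b_\ell\ \text{ whenever }\ell\perp\xi(t).$$

Take the inner product of the last identity with $z_t$ and use (12). For $\ell\perp\xi(t)$ we get

$$2\kappa\langle\ell,w_t(z)\rangle=\langle b_\ell,z\rangle-\langle\gamma(z),a_\ell\rangle .$$

The right side equals $\langle\ell,v\rangle$ for a vector $v$ independent of $t$. So $2\kappa w_t(z)-v$ is a multiple of $\xi(t)$, and $w_t(z)$ is constant by Lemma 3.3(b).

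By (12), $\eta_t(z)$ is constant too. Since $\xi(T)$ spans $\mathbb R^p$, (11) gives (9). □

**Proposition 3.3** (the factors). *The set $x(T;B_0)$ lies in a $(p-2)$-factor chart.*

*Proof.* For $B\in\mathcal B$, put

$$N(B):=\ker w,\qquad I(B):=\{(-\eta(z),z)\mid z\in N(B)\}\subset\mathbb R^{2n}.$$

Since $w(Bv)=-v$ on $W$, we have $N(B)\oplus BW=\mathbb R^n$. We first show that $I(B)$ does not depend on $B$.

Define $\Psi(B,\zeta):=(B\zeta,L(B)\zeta)$ on $\mathcal B\times(\mathbb R^p\setminus W)$. By Proposition 3.2, the inner product of $d\Psi(\Xi,\dot\zeta)$ with a vector $(a,z)$ is

$$\langle a+\eta(z),\,\Xi\zeta+B\dot\zeta\rangle+\langle L\zeta,\Xi w(z)\rangle .$$

If $w(z)\neq0$, then $\zeta$ and $w(z)$ are independent, so $\Xi\zeta$ and $\Xi w(z)$ can be prescribed freely. As $L\zeta\ne0$, the expression vanishes for all $(\Xi,\dot\zeta)$ exactly when $(a,z)\in I(B)$.

Thus $\Psi$ has constant rank, and the image of $d\Psi$ is $I(B)^\perp$. By the constant rank theorem, this image is locally constant along the fibers of $\Psi$. Hence $\delta I=0$ in every direction $\Xi$ for which $d\Psi(\Xi,0)=0$ at some $\zeta\notin W$.

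Consider $\Xi=u\ell^{\mathsf T}$. If $p=2$, then $w=0$, and by (9) any nonzero $\zeta\perp\ell$ will do. If $p\ge3$, it suffices by (9) that $\zeta\notin W$ be orthogonal to both $\ell$ and $L^{\mathsf T}u$. Such a $\zeta$ exists near $e_1$ whenever $(\ell,L^{\mathsf T}u)$ is near $(e_2,e_3)$. In both cases the admissible pairs $(u,\ell)$ contain a nonempty open set, so the matrices $u\ell^{\mathsf T}$ span all directions. Therefore $I$ is constant on $\mathcal B$.

We now have a fixed subspace $N$ of codimension $p-2$ and a fixed linear map $\eta:N\to\mathbb R^n$. By (3) and (10),

$$\langle g(x),z\rangle=\langle\eta(z),x\rangle\qquad\forall z\in N \tag{14}$$

at all points $x=x(t;B)$. By Proposition 3.1(ii), these points include an open neighborhood $U_1$ of $x(T;B_0)$. Differentiating (14) gives, for $z,z'\in N$,

$$\langle\eta(z),z'\rangle-\langle\eta(z'),z\rangle=\langle g,z'\rangle\langle\nu,z\rangle-\langle g,z\rangle\langle\nu,z'\rangle .$$

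The left side is a constant alternating form $\beta$ on $N$, and the right side shows that $\beta\wedge g(x)|_N=0$ for all $x\in U_1$. The Jacobian of $g$ has rank at least $n-1$, so the forms $g(x)|_N$ span a space of dimension at least $\dim N-1\ge3$. A two-form divisible by three independent one-forms is zero. So $\beta=0$, and there is a symmetric matrix $Q$ with $Qz=\eta(z)$ for $z\in N$.

Now (14) says that $\nabla f(x)-\lambda(x)Qx\perp N$ on $U_1$. Moreover $Qx\not\perp N$, since $g\neq0$ is orthogonal to the complement $BW$ of $N$. So $x\mapsto(\langle x,Qx\rangle,x\bmod N)$ is a submersion on $U_1$, and $f$ is locally constant on its fibers. □

We can now state the main results.

**Theorem 3.1.** *Let $f$ be a risk function on $\mathbb R^n$, with $k\ge2$ and $n\ge6k-5$. Consider the following statements.*

**(a)** *$f$ has the $k$-fund property.*

**(b)** *Every patch is a uniform limit of patches, each of which lies in a single $(k-2)$-factor chart.*

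*Then (a) implies (b), and in that case the $(k-2)$-factor charts cover a dense open subset of $\mathcal O$. If $f$ is smooth with positive definite Hessian on $\mathbb R^n\setminus\{0\}$, then (a) and (b) are equivalent.*

*Proof.* Propositions 3.1 and 3.3 show that (a) implies (b). The density assertion follows because every nonzero point of $\mathcal O$ lies on a patch.

Assume (b) and $\mathcal O\supset\mathbb R^n\setminus\{0\}$, and fix a market. Let $\tau(t_1)$ be the expected return of the minimum-risk portfolio of cost $t_1>0$, which is continuous in $t_1$. The minimal risk at target $t$ is smooth and strictly convex in $t$, and its derivative in $t_2$ is $\langle y,Be_2\rangle$. So the regular targets form the connected open set $\{t_1>0,\ t_2>\tau(t_1)\}$, and the efficient portfolios are the risk minimizers at targets with $t_2\ge\tau(t_1)$.

If the efficient portfolios had rank greater than $k$, then so would some patch, and so would every patch close to it. This contradicts (b) and Lemma 3.1. □

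**Theorem 3.2** (converse to multifactor separation). *Let $k\ge2$ and $6k-5\le\dim\mathcal X\le\infty$. Let $f$ be a risk function whose restriction to each finite-dimensional subspace is real analytic away from the origin. Then $f$ has the $k$-fund property if and only if it is a $(k-2)$-factor function.*

*Proof.* Sufficiency is Proposition 2.1. For necessity, first let $\mathcal X=\mathbb R^n$.

At a point of $\{f\le1\}$ farthest from the origin, the second-order optimality condition shows that the Hessian of $f$ is positive definite on $\nabla f^\perp$. The Hessian of $f^2$ is then positive definite there. Replacing $f$ by $f^2$, we may assume that $\mathcal O\neq\emptyset$.

By Theorem 3.1 there is a $(k-2)$-factor chart $(U,Q,N)$. The identities

$$\langle\nabla f(x),z\rangle\langle Qx,z'\rangle=\langle\nabla f(x),z'\rangle\langle Qx,z\rangle\qquad(z,z'\in N) \tag{15}$$

hold on $U$, and hence on $\mathbb R^n\setminus\{0\}$ by analyticity.

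On $N\setminus\{0\}$ we have $\nabla f\not\perp N$. So (15) shows that $\langle x,Qx\rangle$ is constant on the connected hypersurface $\{f=1\}\cap N$ of $N$. This hypersurface meets every ray of $N$, and the constant is nonzero by Lemma 3.1. Changing the sign of $Q$ if necessary, we find that $Q$ is positive definite on $N$. Adding a large multiple of the orthogonal projection onto $N^\perp$ makes $Q$ positive definite on $\mathbb R^n$ and preserves (15).

Let $A$ be the $Q$-orthogonal complement of $N$. By (15), $f$ is constant on each sphere $a+\{z\in N\mid\langle z,Qz\rangle=s\}$ with $a\in A$ and $s>0$. Thus $f$ is a $(k-2)$-factor function.

Now let $\dim\mathcal X=\infty$. Let $\rho$ be the norm with unit ball $\{x\mid f(x)\le1,\ f(-x)\le1\}$. The function $f$ is finite, convex and bounded on this ball, so it is $\rho$-continuous.

Each finite-dimensional subspace $V$ with $\dim V\ge6k-5$ inherits the $k$-fund property, and so has a decomposition $V=A\oplus N$ as above. The orthogonal group of $N$ preserves $f$ and $\rho$ on $V$. Hence $\rho$ is Euclidean on $N$, and $\rho(a),\rho(z)\le\rho(a+z)$ for $a\in A$ and $z\in N$.

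For $x=a+z$, put $s^V(x):=\rho(z)$. Let $\ell^V_1(x),\dots,\ell^V_{k-2}(x)$ be the coordinates of $a$ in an Auerbach basis of $A$, padded with zeros. All these numbers are at most $\rho(x)$ in absolute value. By Tychonoff's theorem, they converge pointwise along a subnet of the subspaces $V$, ordered by inclusion. The limits are linear functionals $\ell_i$ and a seminorm $s$ satisfying the parallelogram law.

Suppose that $s(x)=s(x')$ and $\ell_i(x)=\ell_i(x')$ for all $i$. In a subspace $V$ containing both points, rotate the $N$-component of $x'$ into the direction of that of $x$. This gives a point $x^V$ with $f(x^V)=f(x')$ and

$$\rho(x^V-x)\le|s^V(x)-s^V(x')|+\sum_i|\ell_i^V(x-x')|\longrightarrow0 .$$

Hence $f(x)=f(x')$. Taking $x'=0$ shows that $\|x\|^2:=s(x)^2+\sum_i\ell_i(x)^2$ is positive definite. So $f$ is a function of $\|x\|$ and $\ell_1(x),\dots,\ell_{k-2}(x)$. □

**Remark 3.1.** Some condition on the dimension is needed, since every risk function on $\mathbb R^k$ has the $k$-fund property. We do not claim that $6k-5$ is optimal. In infinite dimension, the least number of funds of an analytic risk function is exactly two plus its least number of factors, and the two numbers may both be infinite.

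## 4 Examples and the Minimax Rule

In Examples 4.1–4.3 we assume that $k\ge2$ and $n\ge6k-5$. A $(k-2)$-factor function on $\mathbb R^n$ then has a nontrivial connected group of linear symmetries.

**Example 4.1** (smoothed minimax rule). For $q_j>0$ and an integer $d\ge2$, let

$$f(x)=\Big(\sum_{j=1}^n(q_jx_j)^{2d}\Big)^{1/(2d)} .$$

As $d\to\infty$, this tends to the minimax criterion of [5] with a symmetric deviation measure. A linear symmetry of $f$ permutes the coordinate hyperplanes, whose union is the set where the Hessian of $f^{2d}$ is singular. It therefore permutes the coordinate axes, and so the symmetry group is finite. By Theorem 3.2, some market needs more than $(n+5)/6$ funds. Thus linear growth of the number of funds persists under this smoothing.

**Example 4.2** (two covariance estimates). Let $f=\sigma_1+\sigma_2$, where $\sigma_i(x)^2=\langle x,\Sigma_ix\rangle$ and each $\Sigma_i$ is positive definite. Then $f$ has the $k$-fund property if and only if

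$$\operatorname{rank}(\Sigma_1-\theta\Sigma_2)\le k-2\quad\text{for some }\theta>0 .$$

Sufficiency follows from Proposition 2.1. For necessity, we may assume that the two matrices are not proportional. Then $\sigma_1/\sigma_2$ is not a rational function, since both quadratic forms are irreducible.

Let $Q$ and $N$ be as in the proof of Theorem 3.2. Each infinitesimal rotation $R$ of $N$ satisfies

$$\langle\Sigma_1x,Rx\rangle/\sigma_1+\langle\Sigma_2x,Rx\rangle/\sigma_2=0,$$

so both numerators vanish. Both quadratic forms are therefore invariant under the rotations of $N$. It follows that $\Sigma_iz=\theta_iQz$ for $z\in N$, and we take $\theta=\theta_1/\theta_2$.

**Example 4.3** (entropic risk). Let $X$ be a centered random vector in $\mathbb R^n$ with nonsingular covariance and an everywhere finite moment generating function. Then

$$f(x)=\log\mathrm E\exp(-\langle x,X\rangle)$$

is an analytic risk function, and it determines the law of $X$. By Theorem 3.2, it has the $k$-fund property if and only if, after an invertible linear change of coordinates,

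$$X=(X',X''),\qquad X'\in\mathbb R^{k-2},\qquad (X',OX'')\overset{d}{=}(X',X'')\ \text{ for all orthogonal }O .$$

This is the type of distribution for which separation is proved in [13,14]. For such light-tailed returns, it is thus forced by the $k$-fund property of a single risk measure.

The next two examples show that neither analyticity nor the use of proper subspaces as markets can be dropped from Theorem 3.2.

**Example 4.4** (local factors need not be global). Let $n\ge3$. Let $\chi:\mathbb R\to[0,1]$ be smooth and vanish exactly on $(-\infty,0.9]$. Put $f=\mathcal D^2$, where

$$\mathcal D(x)=|x|\Big(1+\varepsilon\sum_{j=1}^n\chi(x_j/|x|)\Big).$$

This penalizes concentrated positions, on the disjoint cones $C_j=\{x_j>0.9|x|\}$. For small $\varepsilon>0$, $f$ is smooth with positive definite Hessian away from the origin. Its gradient is a positive multiple of $x$, plus a multiple of $e_j$ when $x\in C_j$.

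Fix a market, and let $P$ be the orthogonal projection onto the plane in $M$ orthogonal to $\ker c\cap\ker\pi$. An efficient $x$ satisfies

$$|x|\le\mathcal D(x)\le\mathcal D(Px)\le(1+\varepsilon)|Px| ,$$

so $|x-Px|\le\sqrt{2\varepsilon}\,|x|$. If $x\in C_j$, it follows that $|Pe_j|\ge0.9-\sqrt{2\varepsilon}>\sqrt{2/3}$. Since $\sum_j|Pe_j|^2=2$, the efficient set meets at most two cones, say $C_i$ and $C_j$. By the optimality condition it is orthogonal to $\ker c\cap\ker\pi\cap e_i^\perp\cap e_j^\perp$. Hence $f$ has the four-fund property.

On the other hand, a linear symmetry close to the identity preserves $|x|$ on an open set, so it is orthogonal. It then preserves each $C_j$ and fixes each $e_j$. So $f$ is not an $m$-factor function for any $m\le n-2$.

**Example 4.5** (the markets with $M=\mathcal X$ are not enough). Let $f$ be the convex conjugate of $f^*(y)=\sum_j(y_j^2+y_j^4)$ on $\mathbb R^n$. It is an analytic risk function. When $M=\mathbb R^n$, the efficient portfolios have the form $\nabla f^*(\alpha c+\beta\pi)$, so they have rank at most six. The transpose of a linear symmetry of $f$ preserves $\sum_jy_j^4$, so the symmetry group is finite. By Theorem 3.2, the six-fund property fails for $n\ge31$.

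The minimax rule itself is polyhedral, and the theorems of Section 3 say nothing about it. This case has a direct answer.

**Proposition 4.1.** *If $f$ is a positively homogeneous polyhedral risk function on $\mathbb R^n$ with $n\ge2$, then some market needs $n$ funds.*

*Proof.* Let $P$ be a facet of $K=\{f\le1\}$, exposed by a linear functional $y_0$ equal to one on $P$. We claim that for each face $F$ of $P$, of dimension $j-1$, there are linear functionals $a,b$ and numbers $s_1<\dots<s_j$ such that the functionals $a+s_ib$ have unique maximizers on $F$, and these maximizers are affinely independent.

This is clear for a vertex. Suppose that it holds for a facet $F'$ of $F$. Affine functions on $P$ are restrictions of linear ones, so there is a linear $h$ that is nonnegative on $F$ and vanishes there exactly on $F'$. Choose $s_{j-1}<\bar s<s_j$, and replace $a+sb$ by $a+sb+C(s-\bar s)h$. For large $C$ the first $j-1$ maximizers are unchanged, while every maximizer for $s_j$ lies outside $F'$. A small perturbation of $a$ makes the last maximizer unique. This proves the claim.

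For $F=P$ we get linearly independent vertices $v_1,\dots,v_n$. For small $\varepsilon>0$, $v_i$ is the unique maximizer of $y_0+\varepsilon(a+s_ib)$ on $K$. Take $s_0<s_1$, $c:=y_0+\varepsilon(a+s_0b)$ and $\pi:=b$. These functionals are independent, since the maximizers differ. Also $c(v_i)>0$, and $v_i$ uniquely maximizes $c+\beta_i\pi$ on $K$, where $\beta_i=\varepsilon(s_i-s_0)>0$.

Hence $v_i/c(v_i)$ is efficient, and no other portfolio has the same cost, expected return and risk. Every fund space must contain all the $v_i$. □

## 5 Conclusions

We characterized the analytic convex risk measures that admit a $k$-fund theorem in all markets formed from a space of dimension at least $6k-5$. They are exactly the functions of one positive definite quadratic form and $k-2$ factor exposures. For smooth measures with positive definite Hessian in finite dimension, the corresponding condition is local along efficient sets, and it cannot in general be made global. Homogeneous polyhedral measures, including the minimax rule, allow no reduction in the worst market.

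Two questions remain open. One is the least dimension in which the converse holds. The other is the structure of a general risk function with the $k$-fund property at points where it is not smooth or its Hessian is singular.
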